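\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\onorm}[1]{\left\|{#1}\right\|_{\mathrm{odd}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal learning of local fermionic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-local qubit Hamiltonian of operator norm at most $1$ can be learned in normalized Frobenius norm with an evolution time that does not depend on the number of qubits. We ask what the same normalization gives for fermions, and answer up to constant factors. For every fixed even $k$, the total evolution time needed to learn a Hamiltonian of Majorana degree $k$ on $n$ modes up to error $\eps$ is
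$\Theta(n^{k-1}\min\{1/\eps^2,\sqrt n/\eps\})$.
Thus, at constant error, the normalization saves exactly one power of $n$ over the number of coefficients. The algorithm uses only forward evolution. It rests on a fermionic substitute for the Bohnenblust--Hille inequality and on a joint measurement that estimates correlation matrices in operator norm.
\end{abstract}

\section{Introduction}
We study how long one must run the dynamics of a system of interacting fermions in order to learn its Hamiltonian. For qubits, Escudero Guti\'errez \cite{EG} showed that a $k$-local Hamiltonian with $\norm{H}_\infty\le1$ can be learned up to error $\eps$ in normalized Frobenius norm with total evolution time $\exp(O(k^2+k\log(1/\eps)))$, whatever the number of qubits (see also \cite{ADE}). The reason is the non-commutative Bohnenblust--Hille inequality \cite{HCP,VZ}, which forces a bounded number of Pauli coefficients to carry almost all the weight. The Hamiltonians of molecules and materials, however, are local in fermionic operators, which become long Pauli strings when encoded in qubits. Does the norm bound help to learn them, and by how much?

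A system of $n$ fermionic modes is described by annihilation operators $c_1,\dots,c_n$ on $\mathbb C^{2^n}$. The Majorana operators $\gamma_j=c_j+c_j^\dagger$ and $\gamma_{n+j}=i(c_j-c_j^\dagger)$ are $2n$ anticommuting self-adjoint unitaries. Every Hamiltonian has a unique expansion
\[
H=\sum_{S\subseteq[2n]}h_S\Gamma_S,\qquad \Gamma_{\{j_1<\dots<j_s\}}=i^{\binom s2}\gamma_{j_1}\cdots\gamma_{j_s},
\]
with real $h_S$. The degree of the monomial $\Gamma_S$ is $|S|$. For even $k$, we call $H$ a \emph{$k$-local fermionic Hamiltonian} if all its monomials have degree in $\{2,4,\dots,k\}$. Odd degrees are excluded by conservation of parity, and degree $0$ only affects a global phase. The case $k=4$ contains all two-body interactions. We write $\tau$ for the normalized trace and measure errors in the norm $\norm{H}_2=\tau(H^\dagger H)^{1/2}=(\sum_S|h_S|^2)^{1/2}$.

A query is an application of $U(t)=e^{-iHt}$. Between queries, an algorithm may apply any operation to the system and to a quantum memory. Its total evolution time is the sum of the durations of its queries, in the worst case.

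\begin{problem}[Local fermionic Hamiltonian learning]\label{prob}
Let $\eps\in(0,1)$ and $\delta\in(0,1/3]$. Given queries to the evolution of a $k$-local fermionic Hamiltonian $H$ on $n$ modes with $\norm{H}_\infty\le1$, output the coefficients of a Hamiltonian $H'$ such that $\norm{H-H'}_2\le\eps$ with probability at least $1-\delta$.
\end{problem}

Throughout, $k$ is fixed and all implicit constants may depend on it. Our two main results determine the complexity of this problem.

\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob} can be solved with total evolution time
\[
O\Big(n^{k-1}\min\Big\{\frac1{\eps^2},\frac{\sqrt n}{\eps}\Big\}\log\frac1\delta\Big),
\]
without controlled or inverse queries.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $\eps_0>0$ and $n_0$ such that, for $\eps\le\eps_0$ and $n\ge n_0$, every algorithm for Problem~\ref{prob} has total evolution time
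\[
\Omega\Big(n^{k-1}\min\Big\{\frac1{\eps^2},\frac{\sqrt n}{\eps}\Big\}\Big),
\]
even if it makes controlled and inverse queries.
\end{theorem}

For instance, learning a two-body Hamiltonian up to a small constant error takes time $\Theta(n^3)$ for fermions, against $O(1)$ for qubits. The Heisenberg scaling $1/\eps$ sets in only at $\eps\approx n^{-1/2}$. Both statements remain true if $H$ is promised to conserve the number of particles (Remark~\ref{rem:number}).

The hard instances are averages of operators $i\gamma_jQ_j$, where $Q_j$ is a random operator of odd degree $k-1$. The operator norm of $Q_j$ is comparable to its $2$-norm, although its weight is spread evenly over $\Theta(n^{k-1})$ coefficients. In particular, there is no dimension-free Bohnenblust--Hille inequality for Majorana monomials. Our substitute says that products of two odd operators are the only obstruction. Define
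\[
\onorm H=\max_{P,Q}|\tau(H[P,Q])|,
\]
where $P$ and $Q$ are self-adjoint, have $2$-norm $1$, and are homogeneous of odd degrees $a$ and $b$ with $a+b\le k$.

\begin{theorem}[Correlation with an odd product]\label{thm:ineq}
Every $k$-local fermionic Hamiltonian on $n$ modes satisfies
\[
\norm H_2^2=O(\onorm H\norm H_\infty)\qquad\text{and}\qquad\norm H_2=O(\sqrt n\onorm H).
\]
\end{theorem}

A pair $(P,Q)$ has $O(n^{k-1})$ parameters, which explains the exponent in Theorem~\ref{thm:upper}. To prove the first inequality we adapt the variational state with which Hastings and O'Donnell \cite{HO} bounded the largest eigenvalue of the random Sachdev--Ye--Kitaev (SYK) model from below. We control its error in the $2$-norm, so that the argument applies to every Hamiltonian.

By Theorem~\ref{thm:ineq}, it suffices to learn $H$ in the odd norm up to an error of order $\max\{\eps^2,\eps/\sqrt n\}$. Our algorithm halves this error repeatedly by cancelling its current estimate and evolving under the remainder, a scheme that we take from \cite{DOS,BLMT}. In each round it has to estimate, for a unitary $U$, the correlation matrices
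\[
R_{a,b}(U)=\big(\tau(U^\dagger\Gamma_AU\Gamma_B)\big)_{|A|=a,\,|B|=b}.
\]
We show that far fewer queries are needed than there are entries.

\begin{theorem}[Correlation matrix estimation]\label{thm:est}
Let $a\le b$ be odd with $a+b\le k$, and let $\beta\in(0,1]$. There is a measurement on $O(n^{a+b-1}\beta^{-2}\log(1/\delta))$ copies of the Choi state of an arbitrary unitary $U$ whose outcome $Y$ satisfies $\norm{Y-R_{a,b}(U)}_\infty\le\beta$ with probability at least $1-\delta$.
\end{theorem}

The measurement couples all the copies weakly to one Gaussian pointer per entry. Such pointers go back to von Neumann and to Arthurs and Kelly \cite{AK}, and weak measurements of averages over copies were used for shadow tomography in \cite{AR,Sinha}. Our contribution is the bound in operator norm.

Previous Heisenberg-limited learners for interacting fermions treat Hubbard-type models on graphs of bounded degree \cite{NLY,MH}. Other works learn the coefficients of local fermionic Lindbladians \cite{MSR}, Gaussian unitaries and states \cite{CZ,CFG}, or the SYK model from its Gibbs state \cite{AACH}. One can also apply general algorithms to the $s=\Theta(n^k)$ monomials of Problem~\ref{prob}. This gives time $\widetilde O(s/\eps^2)$ \cite{CW,ZG} or $\widetilde O(s^{3/2}/\eps)$ \cite{Abbas}, and Theorem~\ref{thm:upper} improves on both by a power of $n$ for every $\eps$. For $k$-local \emph{qubit} Hamiltonians with $s$ terms, time $\widetilde O(s/\eps)$ suffices \cite{MFPT,ST}, and Shin and Tong \cite{ST} proved a lower bound $\Omega(s^{1-1/(2k)}/\eps)$ for $\eps=O(s^{-1/(2k)})$. Theorem~\ref{thm:lower} uses their method, and for $\eps=O(n^{-1/2})$ it is the fermionic analogue of their bound. At constant error it has no qubit analogue, by \cite{EG}. We are not aware of an earlier algorithm for Problem~\ref{prob} with evolution time $o(n^k)$ for $k\ge4$.

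We only optimize the evolution time. Our measurements are entangled across copies, and our post-processing searches over Hamiltonians of norm at most $1$. We leave open whether the same rate can be reached with polynomial computation time.

\section{Preliminaries}
Here we fix notation and record the tools used later. We write $\norm\cdot_\infty$ for the operator norm, $\norm\cdot_F$ for the unnormalized Frobenius norm, $|\cdot|$ for the Euclidean norm, and $N_a=\binom{2n}a$. The letter $C$ denotes constants that depend only on $k$.

The monomials $\Gamma_S$ are self-adjoint unitaries and form an orthonormal basis for $\norm\cdot_2$. The product $\Gamma_S\Gamma_{S'}$ is a phase times $\Gamma_{S\triangle S'}$, and
\begin{equation}\label{eq:sign}
\Gamma_S\Gamma_{S'}=(-1)^{|S||S'|-|S\cap S'|}\,\Gamma_{S'}\Gamma_S .
\end{equation}
Any two families of $2n$ anticommuting self-adjoint unitaries on $\mathbb C^{2^n}$ are unitarily equivalent. In particular, sign changes, permutations and rotations of the $\gamma_j$ are implemented by unitaries. For a self-adjoint unitary $\Gamma$ and any $P$, expanding both sides shows that
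\begin{equation}\label{eq:square}
\{\Gamma,P\}^2=\{P,P+\Gamma P\Gamma\}-(P^2-\Gamma P^2\Gamma).
\end{equation}
Taylor's theorem and the unitary invariance of the $2$-norm give, for self-adjoint $H$,
\begin{equation}\label{eq:taylor}
\norm{e^{itH}Pe^{-itH}-P-it[H,P]}_2\le\tfrac{t^2}2\norm{[H,[H,P]]}_2 .
\end{equation}

\begin{fact}\label{fact:parts}
If $P$ has degree at most $2k$, its homogeneous parts satisfy $\norm{P_d}_\infty\le C\norm P_\infty$.
\end{fact}
\begin{proof}
Multiply the $\gamma_j$ by independent signs of mean $z\in[-1,1]$ and average. This gives $\|\sum_dz^dP_d\|_\infty\le\norm P_\infty$. Now interpolate at $2k+1$ fixed values of $z$.
\end{proof}

\begin{fact}\label{fact:norm}
If $P$ is homogeneous of degree $3\le b\le k$, then $\norm P_\infty^2\le Cn^{b-2}\norm P_2^2$.
\end{fact}
\begin{proof}
Let $\sigma_d$ be the maximum of $\norm P_\infty^2/\norm P_2^2$ over homogeneous $P$ of degree $d$. In degree one, $\{P,P^\dagger\}=2\norm P_2^2\Id$, so $\sigma_1\le2$. Grouping monomials by their smallest index and using Cauchy--Schwarz gives $\sigma_{d+1}\le2n\sigma_d$. It remains to show that $\sigma_3=O(n)$, and we may assume that $P$ is self-adjoint. By \eqref{eq:sign}, $P^2=\norm P_2^2\Id+X$ with $X$ homogeneous of degree $4$. By \eqref{eq:square}, $\sum_j\{\gamma_j,P\}^2=12P^2-8X\succeq4P^2$. Each $\{\gamma_j,P\}$ is homogeneous of degree $2$, so
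\[
4\norm P_\infty^2\le\sigma_2\sum_j\norm{\{\gamma_j,P\}}_2^2\le4n\cdot12\norm P_2^2.\qedhere
\]
\end{proof}

We use two forms of hypercontractivity \cite[Chapters 9 and 11]{OD}. First, a real polynomial $f$ of degree $a$ in uniform signs satisfies $\E f^{2p}\le((2p-1)^a\,\E f^2)^p$. Second, let $f$ be a smooth function, with bounded derivatives, of independent $N(0,1/m)$ variables. Its Hermite weight in degree $\ell$ is
\[
W_\ell(f)=\frac1{m^\ell\ell!}\sum_{x_1,\dots,x_\ell}|\E\,\partial_{x_1}\cdots\partial_{x_\ell}f|^2 .
\]
Then $\E|f-\E f|^2=\sum_{\ell\ge1}W_\ell(f)$, and for real $f$ we have $(\E(f-\E f)^4)^{1/2}\le\sum_{\ell\ge1}3^\ell W_\ell(f)$.

Finally, let $z_j,z_j'$ be independent uniform signs, and let $X_j,X_{jl}$ be self-adjoint operators on $\mathbb C^{2^n}$. The matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} and the decoupling inequality \cite[Theorem 8.11]{FR} state that
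\begin{equation}\label{eq:random}
\E\Big\|\sum_jz_jX_j\Big\|_\infty\le2\sqrt n\,\Big\|\sum_jX_j^2\Big\|_\infty^{1/2},\qquad
\E\Big\|\sum_{j\ne l}z_jz_lX_{jl}\Big\|_\infty\le4\,\E\Big\|\sum_{j\ne l}z_jz_l'X_{jl}\Big\|_\infty .
\end{equation}

\section{Finding an odd product}
This section proves Theorem~\ref{thm:ineq}. Consider the real matrices
\[
L_{a,b}(H)=\big(\tau(i[H,\Gamma_A]\Gamma_B)\big)_{|A|=a,\,|B|=b}=\big(i\tau(H[\Gamma_A,\Gamma_B])\big)_{|A|=a,\,|B|=b}.
\]
As $L_{b,a}=-L_{a,b}^\top$, the odd norm is the maximum of $\norm{L_{a,b}(H)}_\infty$ over odd $a\le b$ with $a+b\le k$. We begin by showing that it controls the speed at which every observable of low degree evolves.

\begin{claim}\label{cl:comm}
There is a constant $C_1$ such that $\norm{[H,P]}_2\le C_1\onorm H\norm P_2$ for every $k$-local fermionic Hamiltonian $H$ and every $P$ of degree at most $2k$.
\end{claim}
\begin{proof}
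Let $H_q$ be the part of $H$ of degree $q$, and let $\omega_q$ be the maximum of $\norm{L_{a,b}(H_q)}_\infty$ over odd $a,b$ with $a+b=q$. We first show that
\begin{equation}\label{eq:hom}
\norm{[H_q,P]}_2\le C\omega_q\norm P_2 .
\end{equation}
We may assume that $P=\sum_Sp_S\Gamma_S$ is homogeneous of degree $d$. Since $q$ is even, \eqref{eq:sign} gives $[H_q,P]=2\sum_{c\text{ odd}}X_c$, where $X_c$ is the sum of $h_Sp_{S'}\Gamma_S\Gamma_{S'}$ over $|S|=q$ and $|S\cap S'|=c$. For $|A|=q-c$, $|I|=c$ and $|B|=d-c$, define matrices $M,M'$ by
\[
h_{A\cup I}\Gamma_{A\cup I}=M_{A,I}\Gamma_A\Gamma_I,\qquad p_{I\cup B}\Gamma_{I\cup B}=M'_{I,B}\Gamma_I\Gamma_B
\]
when the two index sets are disjoint, and set the other entries to zero. Then
\[
X_c=\sum_{A\cap B=\emptyset}(MM')_{A,B}\Gamma_A\Gamma_B,\qquad L_{q-c,c}(H_q)=-2iM .
\]
A set of size at most $3k$ can be split in two in $O(1)$ ways. Hence $\norm{X_c}_2\le C\norm M_\infty\norm{M'}_F$ and $\norm{M'}_F\le C\norm P_2$, which proves \eqref{eq:hom}.

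By \eqref{eq:hom}, $\norm{L_{a,b}(H_q)}_\infty\le C\omega_q$ for all $a,b\le k$. If $a+b=q$, the parts of $H$ of degree above $q$ do not contribute to $L_{a,b}(H)$. Therefore $\omega_q\le\onorm H+C\sum_{q'<q}\omega_{q'}$, and by induction $\omega_q\le C\onorm H$. Summing \eqref{eq:hom} over $q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $P_j=\frac i2[H,\gamma_j]$. This operator is self-adjoint, and $i\gamma_jP_j$ is the sum of the terms of $H$ that contain $\gamma_j$. Thus
\[
\norm H_2^2\le\sum_S|S|h_S^2=\sum_j\norm{P_j}_2^2 .
\]
As $\norm{P_j}_2\le C_1\onorm H$ by Claim~\ref{cl:comm}, the second inequality follows. For the first, we may now assume that $\onorm H>0$.

\textbf{An operator of small norm.} Add $n$ modes, with Majorana operators $\chi_1,\dots,\chi_{2n}$. Let $H(\theta)$ be obtained from $H$ by substituting $\cos\theta\,\gamma_j+\sin\theta\,\chi_j$ for each $\gamma_j$, a rotation familiar from the proofs of Poincar\'e inequalities \cite{BL}. This is a trigonometric polynomial of degree at most $k$ with $\norm{H(\theta)}_\infty=\norm H_\infty$. Bernstein's inequality bounds its derivative at $0$:
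\begin{equation}\label{eq:bern}
\Big\|\sum_ji\chi_jP_j\Big\|_\infty\le k\norm H_\infty .
\end{equation}

\textbf{A state of large energy.} Let $\tilde\gamma_j=e^{itH}\gamma_je^{-itH}$. Since $H$ is even, it commutes with every $\chi_j$. So the $4n$ operators $\chi_j,\tilde\gamma_j$ anticommute, and the $i\chi_j\tilde\gamma_j$ are commuting self-adjoint unitaries. Hence $\rho=\prod_j(\Id+i\chi_j\tilde\gamma_j)$ is positive semidefinite. A monomial containing some $\chi_j$ an odd number of times is traceless, so $\tau(\rho)=1$ and $\tau(\rho\,i\chi_jP_j)=\tau(\tilde\gamma_jP_j)$.

By \eqref{eq:taylor} and Claim~\ref{cl:comm},
\[
\norm{\tilde\gamma_j-\gamma_j-2tP_j}_2\le t^2\norm{[H,P_j]}_2\le C_1t^2\onorm H\norm{P_j}_2 .
\]
Together with \eqref{eq:bern} and $\tau(\gamma_jP_j)=0$, this yields
\[
k\norm H_\infty\ge\sum_j\tau(\tilde\gamma_jP_j)\ge\big(2t-C_1t^2\onorm H\big)\sum_j\norm{P_j}_2^2 .
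\]
Taking $t=1/(C_1\onorm H)$ gives $\norm H_2^2\le kC_1\onorm H\norm H_\infty$.
\end{proof}

\section{Estimating correlation matrices}
This section proves Theorem~\ref{thm:est}. Let $\psi=(U\otimes\Id)|\mathrm{EPR}_n\rangle$ be the Choi state, and write $\av X=\langle\psi|X|\psi\rangle$. The index $x=(A,B)$ will range over pairs with $|A|=a$ and $|B|=b$, and arrays indexed by $x$ are viewed as $N_a\times N_b$ matrices. Put $O_x=\Gamma_A\otimes\Gamma_B^\top$, so that $R=R_{a,b}(U)$ has entries $R_x=\av{O_x}$. We use $m$ copies of $\psi$, and set
\[
q=a+b,\qquad\alpha=n^{q-1}/m .
\]
We assume throughout that $\alpha$ is below a sufficiently small constant.

The measurement is as follows. Let $g(\phi)$ be the square root of the density of a matrix $\phi=(\phi_x)$ with independent $N(0,1/m)$ entries, and let $G(\phi)=\sum_x\phi_xO_x$. Prepare a register with wave function $g$ and, controlled on $\phi$, apply $e^{-iG(\phi)}$ to every copy. On the resulting state
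\[
\Psi(\phi)=g(\phi)\big(e^{-iG(\phi)}\psi\big)^{\otimes m},
\]
measure the commuting observables $\frac im\partial_x$, and call the outcomes $Y_x$. This defines a POVM on the $m$ copies that does not depend on $U$. Our goal is to show that $\norm{Y-R}_\infty=O(\sqrt\alpha)$ with probability at least $2/3$.

Duhamel's formula gives $\partial_xe^{-iG}=-ie^{-iG}J_x$, where
\[
J_x(\phi)=\int_0^1e^{isG(\phi)}O_xe^{-isG(\phi)}\,ds .
\]
It also shows that all partial derivatives of $e^{\pm isG}$ have operator norm at most $1$. By the Leibniz rule, those of $J_x$ of order $\ell$ have operator norm at most $2^\ell$. Our first claim identifies their Gaussian averages.

\begin{claim}\label{cl:sym}
Let $(X,O)$ be one of $(J_x,O_x)$, $(J_xJ_{x'},O_xO_{x'})$ and $(\partial_xJ_{x'},O_xO_{x'})$.
\begin{enumerate}
\item[(i)] For $\ell\ge0$, the operator $\E\,\partial_{x_1}\cdots\partial_{x_\ell}X$ is a scalar multiple of $OO_{x_1}\cdots O_{x_\ell}$.
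\item[(ii)] $\E J_x=\kappa O_x$, where $\kappa$ does not depend on $x$ and $0\le1-\kappa=O(\alpha)$.
\item[(iii)] If $O_x$ and $O_{x'}$ commute, then $\E\,\partial_{x'}J_x=0$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Let $\Omega=\Gamma_S\otimes\Gamma_{S'}^\top$ for arbitrary $S,S'$. Define signs by $\Omega O_x\Omega=s_xO_x$. Then $\Omega J_x(\phi)\Omega=s_xJ_x(s\phi)$, and $s\phi=(s_x\phi_x)$ has the same law as $\phi$. By the chain rule, conjugation by $\Omega$ multiplies the two operators in the statement by the same sign. The first times the inverse of the second thus commutes with every $\Omega$, so it is a scalar.

(ii) Permuting the Majorana operators of each tensor factor shows that $\kappa$ does not depend on $x$. If $A\cap A'=B\cap B'=\emptyset$, then $O_{(A,B)}$ and $O_{(A',B')}$ commute. So $O_x$ anticommutes with only $O(n^{q-1})$ of the $O_{x'}$, and
\[
1-\kappa=\frac12\int_0^1\E\norm{e^{isG}O_xe^{-isG}-O_x}_2^2ds\le\E\norm{[G,O_x]}_2^2=O(\alpha).
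\]

(iii) There is a linear anti-automorphism of the matrix algebra that fixes every $\gamma_j$, and another that negates every $\gamma_j$. Since $a$ is odd, they act by opposite signs on the monomials of degree $a$. Tensoring one of them with the anti-automorphism that fixes every $\gamma_j^\top$, we get an anti-automorphism $\pi$ with $\pi(O_x)=-O_x$ for all $x$. Then $\pi(G)=-G$ and $\pi(J_x)=-J_x$, so $\pi$ negates $\E\,\partial_{x'}J_x$. By (i), this operator is a multiple of $O_xO_{x'}$, which $\pi$ fixes when the two factors commute.
\end{proof}

Next we show that the randomness of $\phi$ has little effect on expectation values. Define
\[
F_x=\av{J_x},\qquad D=F-\kappa R,\qquad M_{A,A'}=\frac1m\sum_B\av{J_{(A,B)}J_{(A',B)}+i\partial_{(A,B)}J_{(A',B)}} .
\]

\begin{claim}\label{cl:fluct}
If $q\ge4$, then $\E\norm D_F^4=O(\alpha^2)$ and $\E\norm{M-\E M}_F^2=O(\alpha^2)$. Moreover, $\norm{\E M}_\infty=O(\alpha)$.
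\end{claim}
\begin{proof}
\textbf{A counting bound.} Let $w(S,S')=\tau(U^\dagger\Gamma_SU\Gamma_{S'})^2$ for $S,S'\subseteq[2n]$. By Parseval's identity this matrix is doubly stochastic, so its operator norm is at most $1$. Put
\[
\Sigma(p,p')=\sum w(A_1\triangle\cdots\triangle A_p,\;B_1\triangle\cdots\triangle B_{p'}),
\]
where the $A_j$ range over sets of size $a$ and the $B_j$ over sets of size $b$. Let $\nu(S)$ count the tuples $(A_1,\dots,A_p)$ with symmetric difference $S$. For uniform signs $\xi_j$, hypercontractivity gives
\[
|\nu|^2=\E\Big(\sum_A\prod_{j\in A}\xi_j\Big)^{2p}\le(4np)^{ap}.
\]
The same holds for the $B_j$, so $\Sigma(p,p')\le(4np)^{ap/2}(4np')^{bp'/2}$. We deduce that
\begin{equation}\label{eq:series}
\sum_{\ell\ge2}\frac{16^\ell\,\Sigma(\ell+1,\ell+1)}{m^\ell\ell!}=O(\alpha),\qquad
\sum_{\ell\ge1}\frac{16^\ell\,\Sigma(\ell+2,\ell)}{m^\ell\ell!}=O(\alpha n^{a-1}).
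\end{equation}
Indeed, let $(\ell_0,d)=(2,q/2)$ for the first series and $(\ell_0,d)=(1,a)$ for the second. In both cases $\Sigma\le(12n\ell)^{q\ell/2+d}$. As $\ell!\ge(\ell/e)^\ell$, the term of index $\ell_0\le\ell\le n$ is at most
\[
(C\alpha)^\ell n^d(\ell/n)^{\ell(q/2-1)}\le(C'\alpha)^\ell n^{d-\ell_0(q/2-1)} .
\]
Since $q\ge4$, the last exponent is at most $0$ for the first series and at most $a-1$ for the second. For $\ell>n$, the trivial bound $\Sigma\le(2n)^{q\ell+2q}$ shows that the term is at most $(C\alpha)^\ell$. This proves \eqref{eq:series}.

\textbf{The matrix $D$.} By Claim~\ref{cl:sym}(i) and the bound on the derivatives of $J_x$,
\[
\sum_xW_\ell(F_x)\le\frac{4^\ell\,\Sigma(\ell+1,\ell+1)}{m^\ell\ell!}.
\]
For $\ell=1$ we need to save another factor of $n$. By Claim~\ref{cl:sym}(iii),
\[
\sum_xW_1(F_x)\le\frac4m\sum w(A\triangle A',B\triangle B'),
\]
where the sum is over anticommuting pairs $O_{(A,B)},O_{(A',B')}$. Write $|A\triangle A'|=2u$ and $|B\triangle B'|=2v$. By \eqref{eq:sign}, anticommutation means that $u+v$ is odd, so $2\min\{u,v\}\le u+v-1$. Each pair $(S,S')$ of sizes $(2u,2v)$ occurs $O(n^{q-u-v})$ times in the sum. By double stochasticity, the total $w$-weight of these pairs is at most $(2n)^{2\min\{u,v\}}$. Hence $\sum_xW_1(F_x)=O(\alpha)$. As $\E F=\kappa R$, Minkowski's inequality, hypercontractivity and \eqref{eq:series} give
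\[
\big(\E\norm D_F^4\big)^{1/2}\le\sum_x(\E D_x^4)^{1/2}\le\sum_{\ell\ge1}3^\ell\sum_xW_\ell(F_x)=O(\alpha).
\]

\textbf{The matrix $M$.} The product $O_{(A,B)}O_{(A',B)}=\Gamma_A\Gamma_{A'}\otimes\Id$ does not depend on $B$. So Claim~\ref{cl:sym}(i) gives
\[
|\E\,\partial_{x_1}\cdots\partial_{x_\ell}M_{A,A'}|\le\frac{3\cdot4^\ell N_b}m\,\big|\av{(\Gamma_A\Gamma_{A'}\otimes\Id)O_{x_1}\cdots O_{x_\ell}}\big| .
\]
Note that $N_b/m=O(\alpha n^{1-a})$ and $\av{\Gamma_A\Gamma_{A'}\otimes\Id}=\tau(\Gamma_A\Gamma_{A'})$. The case $\ell=0$ thus shows that $\E M$ is diagonal with entries $O(\alpha)$. Summing the Hermite weights over $\ell\ge1$ with the second bound in \eqref{eq:series}, we get $\E\norm{M-\E M}_F^2=O(\alpha^2n^{2-2a}\cdot\alpha n^{a-1})=O(\alpha^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We use fourth moments when $q\ge4$ and exponential moments when $q=2$.

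\textbf{The case $q\ge4$.} Here $b\ge3$. Let $E=Y-\kappa R$, and let $\Lambda=\frac{N_b}{4m}\Id+\E M$, which has operator norm $O(\alpha)$. We will show that
\begin{equation}\label{eq:goal}
\E\norm{EE^\top-\Lambda}_F^2=O(\alpha^2).
\end{equation}
This implies $\E\norm E_\infty^4=O(\alpha^2)$. As $R$ is a block of an orthogonal matrix, $\norm{(1-\kappa)R}_\infty=O(\alpha)$. Markov's inequality then gives $\norm{Y-R}_\infty=O(\sqrt\alpha)$ with probability at least $2/3$.

For an operator $X$ on one copy, let $X^{(c)}$ be $X$ acting on copy $c$, and let $\overline X=\frac1m\sum_cX^{(c)}$. Put $K_x=J_x-F_x\Id$ and $Z=D-\frac i2\phi$. Since $\frac im\partial_xg=-\frac i2\phi_xg$, every smooth vector-valued function $f$ satisfies
\[
\Big(\frac im\partial_x-\kappa R_x\Big)\Big(g\,(e^{-iG})^{\otimes m}f\Big)=g\,(e^{-iG})^{\otimes m}\Big(\frac im\partial_x+Z_x+\overline{K_x}\Big)f .
\]
We apply this twice, starting from $f=\psi^{\otimes m}$, and use that $Z_x+\overline{K_x}=\overline{J_x}-\kappa R_x-\frac i2\phi_x$. As $\Psi$ is a Schwartz function, the spectral theorem shows that the left side of \eqref{eq:goal} equals $\sum_{A,A'}\E_\phi|f_{A,A'}|^2$, where
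\[
f_{A,A'}=\Big(\sum_B\Big[(Z_x+\overline{K_x})(Z_{x'}+\overline{K_{x'}})+\frac{1_{A=A'}}{2m}+\frac im\overline{\partial_xJ_{x'}}\Big]-\Lambda_{A,A'}\Big)\psi^{\otimes m}.
\]
Here and below, $x=(A,B)$ and $x'=(A',B)$. Let
\[
X_{A,A'}=\sum_B\Big[Z_xK_{x'}+Z_{x'}K_x+\frac1m\big(K_xK_{x'}+i\partial_xJ_{x'}\big)\Big],
\]
so that $\av{X_{A,A'}}=(M-\frac1mFF^\top)_{A,A'}$. Expanding the product, we split $f_{A,A'}$ into three terms:
\begin{align*}
\mathrm{(I)}&=\Big(ZZ^\top+\frac{N_b}{2m}\Id+M-\frac1mFF^\top-\Lambda\Big)_{A,A'}\psi^{\otimes m},\\
\mathrm{(II)}&=\big(\overline{X_{A,A'}}-\av{X_{A,A'}}\big)\psi^{\otimes m},\\
\mathrm{(III)}&=\frac1{m^2}\sum_{c\ne c'}\sum_BK_x^{(c)}K_{x'}^{(c')}\psi^{\otimes m}.
\end{align*}
For each of them we bound the expected squared norm, summed over $A,A'$, by $O(\alpha^2)$.

First, the matrix in (I) equals
\[
DD^\top-\frac i2(D\phi^\top+\phi D^\top)-\frac14\Big(\phi\phi^\top-\frac{N_b}m\Id\Big)-\frac1mFF^\top+(M-\E M).
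\]
Computing entrywise variances, $\E\|\phi\phi^\top-\frac{N_b}m\Id\|_F^2\le2N_a^2N_b/m^2$, which is $O(\alpha^2)$ because $b\ge2$. It follows that $\E\norm\phi_\infty^4=O(\alpha^2)$. We also have
\[
\norm{DD^\top}_F\le\norm D_F^2,\qquad\norm{D\phi^\top}_F\le\norm D_F\norm\phi_\infty,\qquad\norm{FF^\top}_F\le2N_a+2\norm D_F^2 .
\]
By Claim~\ref{cl:fluct} and Cauchy--Schwarz, the contribution of (I) is $O(\alpha^2)$.

For the other two terms, let $z$ be a complex vector. Then $\sum_Bz_BK_{(A,B)}\psi$ is the projection of $\sum_Bz_BJ_{(A,B)}\psi$ onto $\psi^\perp$, and $\sum_Bz_BJ_{(A,B)}$ is an average of unitary conjugates of $\Gamma_A\otimes(\sum_Bz_B\Gamma_B)^\top$. By Fact~\ref{fact:norm}, for every $\phi$ and $z$,
\begin{equation}\label{eq:gram}
\Big|\sum_Bz_BK_{(A,B)}\psi\Big|^2\le Cn^{b-2}|z|^2 .
\end{equation}

Second, (II) is an average of $m$ orthogonal vectors, each of norm at most $|X_{A,A'}\psi|$. By \eqref{eq:gram} and $\E\norm Z_F^2=O(\alpha n)$, its contribution is at most
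\[
\frac Cm\Big(N_an^{b-2}\,\E\norm Z_F^2+\frac{N_a^2N_b^2}{m^2}\Big)=O\Big(\frac{\alpha n^{q-1}+\alpha^2n^2}m\Big)=O(\alpha^2).
\]

Third, the summands of (III) that belong to different unordered pairs $\{c,c'\}$ are orthogonal. Hence $|\mathrm{(III)}|^2\le\frac2{m^2}|\sum_BK_x\psi\otimes K_{x'}\psi|^2$. If $V_A$ is the matrix with columns $K_{(A,B)}\psi$, the last squared norm is
\[
\|V_AV_{A'}^\top\|_F^2\le\norm{V_A}_\infty^2\norm{V_{A'}}_F^2\le Cn^{b-2}N_b,
\]
again by \eqref{eq:gram}. The contribution of (III) is therefore $O(n^{2q-2}/m^2)=O(\alpha^2)$. This proves \eqref{eq:goal}.

\textbf{The case $q=2$.} Fix unit vectors $u,v\in\mathbb R^{2n}$ and write $\gamma(u)=\sum_ju_j\gamma_j$. The operator $O=G(uv^\top)=\gamma(u)\otimes\gamma(v)^\top$ is a self-adjoint unitary. The anticommutation relations give
\[
[G(\phi),O]=2\,\Id\otimes\gamma(\phi^\top u)^\top\gamma(v)^\top-2\,\gamma(u)\gamma(\phi v)\otimes\Id,
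\]
so $\norm{[G(\phi),O]}_\infty\le4\norm\phi_\infty$. Let $\lambda=\sqrt\alpha=\sqrt{n/m}\le1$. The function $\Psi$ is entire, with Gaussian decay in the real directions. Shifting the contour in its Fourier transform, we obtain
\[
\E\,e^{\lambda m\,u^\top Yv}=\int\big|\Psi(\phi+\tfrac{i\lambda}2uv^\top)\big|^2d\phi=e^{\lambda^2m/8}\,\E_\phi\big|e^{-iG(\phi)+\lambda O/2}\psi\big|^{2m}.
\]
By the Dyson series in $\lambda$,
\begin{align*}
\big|e^{-iG+\lambda O/2}\psi\big|^2&\le1+\lambda\int_0^1\av{e^{isG}Oe^{-isG}}\,ds+(e^\lambda-1-\lambda)\\
&\le\exp\big(\lambda u^\top Rv+2\lambda\norm\phi_\infty+\lambda^2\big).
\end{align*}
The standard bound $\E\norm\phi_\infty\le2\sqrt{2n/m}$ and Gaussian concentration give $\E e^{s\norm\phi_\infty}\le\exp(2s\sqrt{2n/m}+s^2/(2m))$ for $s\ge0$. Altogether, $\E\exp(\lambda m\,u^\top(Y-R)v)\le e^{9n}$. So $u^\top(Y-R)v>20\lambda$ with probability at most $e^{-11n}$. Now let $u,v$ range over a $1/4$-net of the unit sphere of size at most $9^{2n}$. By a union bound, $\norm{Y-R}_\infty\le40\sqrt\alpha$ with probability at least $2/3$.

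\textbf{Number of copies.} In both cases, $m=O(n^{q-1}/\beta^2)$ copies give error $\beta/3$ with probability at least $2/3$. Repeat $O(\log(1/\delta))$ times and output an estimate that is within $2\beta/3$ of more than half of the estimates. With probability at least $1-\delta$, more than half of the estimates have error at most $\beta/3$. In that event the output exists and has error at most $\beta$.
\end{proof}

\section{Learning local fermionic Hamiltonians}
We now combine the two previous sections to prove Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal K$ be the compact set of $k$-local fermionic Hamiltonians of operator norm at most $1$. Set $\theta=1/(2C_1^2+12)$ and $\eta_j=2^{1-j}$. For a number of rounds $p$ chosen below, we construct $\hat H_0,\dots,\hat H_p\in\mathcal K$ with $\|H-\hat H_j\|_{\mathrm{odd}}\le\eta_j$. We can start from $\hat H_0=0$, because $\onorm H\le2\norm H_\infty$.

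\textbf{One round of the algorithm.} Given $\hat H_j$, let $t=\theta/\eta_j$, $s=\lceil\eta_j^{-2}\rceil$ and
\[
V=\big(U(t/s)\,e^{i\hat H_jt/s}\big)^s .
\]
A copy of the Choi state of $V$ costs evolution time $t$. For all odd $a\le b$ with $a+b\le k$, use Theorem~\ref{thm:est} to obtain an estimate $Y_{a,b}$ of $R_{a,b}(V)$ with error $\theta^2$. We allow failure probability $\delta2^{j-p}$ for the whole round. Let $\hat H_{j+1}$ be a minimizer over $H'\in\mathcal K$ of
\[
\Phi(H')=\max_{a,b}\norm{Y_{a,b}-R_{a,b}(\Id)-tL_{a,b}(H'-\hat H_j)}_\infty .
\]
After $p$ rounds we output $\hat H_p$.

\textbf{Correctness.} With probability at least $1-\delta$ all the estimates are accurate, and we assume this. Suppose that $\Delta=H-\hat H_j$ has odd norm at most $\eta_j$. By \eqref{eq:taylor} and two applications of Claim~\ref{cl:comm},
\[
\norm{R_{a,b}(e^{-it\Delta})-R_{a,b}(\Id)-tL_{a,b}(\Delta)}_\infty\le\tfrac12C_1^2\theta^2 .
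\]
The first-order Trotter bound gives
\[
\norm{V-e^{-it\Delta}}_\infty\le\frac{t^2}{2s}\|[H,\hat H_j]\|_\infty\le\theta^2,
\]
so replacing $e^{-it\Delta}$ by $V$ changes $R_{a,b}$ by at most $2\theta^2$. Hence $\Phi(\hat H_{j+1})\le\Phi(H)\le(C_1^2/2+3)\theta^2$. By the triangle inequality,
\[
\|H-\hat H_{j+1}\|_{\mathrm{odd}}\le(C_1^2+6)\theta^2/t=\eta_{j+1}.
\]
Finally, $\|H-\hat H_p\|_\infty\le2$, so Theorem~\ref{thm:ineq} gives $\|H-\hat H_p\|_2\le C\min\{\sqrt{\eta_p},\sqrt n\,\eta_p\}$. We choose the least $p$ that makes this at most $\eps$. It satisfies $2^p=O(\min\{1/\eps^2,\sqrt n/\eps\})$.

\textbf{Total evolution time.} Round $j$ uses $O(n^{k-1}(p-j+\log(1/\delta)))$ Choi states, each at a cost of $O(2^j)$. The sum over $j<p$ is $O(n^{k-1}2^p\log(1/\delta))$, as claimed. In the same way, the number of queries is $O(n^{k-1}4^p\log(1/\delta))$.
\end{proof}

\section{A matching lower bound}
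This section proves Theorem~\ref{thm:lower}. We need to know that random operators of odd degree have small norm. Hastings \cite[Lemma 4]{Hastings} proved this with high probability for Gaussian coefficients. We give a short proof of the version that we use. Let $n$ be large, and let $\mathcal B$ be the family of subsets of size $k-1$ of $I=\{\lfloor n/2\rfloor+1,\dots,n\}$, so that $|\mathcal B|=\Theta(n^{k-1})$.

\begin{claim}\label{cl:syk}
There is a constant $C_2$ such that $Q=\sum_{B\in\mathcal B}z_B\Gamma_B$, with independent uniform signs $z_B$, satisfies $\E\norm Q_\infty\le C_2\sqrt{|\mathcal B|}$.
\end{claim}
\begin{proof}
For $S\subseteq I$ of size $d\le2k$, the number $\nu_d$ of sets $B\in\mathcal B$ with $|B\cap S|$ odd depends only on $d$, and is $O(n^{k-2})$. Since $k-1$ is odd, \eqref{eq:sign} and \eqref{eq:square} give
\[
\sum_B\{\Gamma_B,Q\}^2=4\nu_{k-1}Q^2-2\sum_d\nu_d\,(Q^2)_d ,
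\]
where $(Q^2)_d$ is the part of $Q^2$ of degree $d$. By Fact~\ref{fact:parts}, this has operator norm at most $Cn^{k-2}\norm Q_\infty^2$. Now write $Q^2=|\mathcal B|\Id+\frac12\sum_{B\ne B'}z_Bz_{B'}\{\Gamma_B,\Gamma_{B'}\}$. We decouple, restore the diagonal terms, and apply the Khintchine inequality in \eqref{eq:random} to $z'$:
\[
(\E\norm Q_\infty)^2\le\E\norm{Q^2}_\infty\le5|\mathcal B|+2\,\E\Big\|\sum_Bz_B'\{\Gamma_B,Q\}\Big\|_\infty\le5|\mathcal B|+C\sqrt{n^{k-1}}\;\E\norm Q_\infty .
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The hard instances.} Let $\eps_0=1/(20C_2)$ and $r=\lfloor\min\{n/2,(\eps_0/\eps)^2\}\rfloor\ge1$. Put $N=r|\mathcal B|$ and $\lambda=10\eps/\sqrt N$. For $z\in\{-1,1\}^N$ define
\[
H_z=\lambda\sum_{j=1}^ri\gamma_j\sum_{B\in\mathcal B}z_{j,B}\Gamma_B .
\]
By Claim~\ref{cl:syk} and Markov's inequality, at least half of the strings $z$ satisfy
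\[
\norm{H_z}_\infty\le\mu:=\sqrt r\,\eps/\eps_0\le1 .
\]
Call these strings good. If $\norm{H'-H_z}_2\le\eps$, the signs of the coefficients of $H'$ give a string that differs from $z$ in at most $\eps^2/\lambda^2=N/100$ places. So for every good $z$, a learner outputs such a string with probability at least $2/3$.

\textbf{Short evolutions stay near a small subspace.} We truncate the Dyson series and count dimensions, as in \cite{ST}; the count for polynomials in $z$ goes back to \cite{FGGS}. Defer all measurements. An algorithm with total evolution time $T$ then alternates fixed unitaries with queries $e^{-it_lK_l\otimes H_z}$, where $t_l\ge0$, $\sum_lt_l\le T$, and the $K_l$ are self-adjoint contractions on the memory. This form includes controlled and inverse queries. It also includes durations chosen adaptively from any finite set: cut $[0,T]$ at every value of the elapsed evolution time at which a query ends on some branch.

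Expand the final state $\Psi_z$ in powers of $H_z$. The term of order $\ell$ is a vector-valued polynomial of degree at most $\ell$ in $z$, and for good $z$ its norm is at most $(\mu T)^\ell/\ell!$. Suppose that $\mu T\le N/60$. Then each term of order $\ell>N/10$ has norm at most $2^{-\ell}$, so for large $n$ these terms add up to a vector of norm at most $1/10$. Let $\Pi$ project onto the span of the coefficients of the multilinear polynomial formed by the remaining terms. Then
\[
\Tr\Pi\le\sum_{\ell\le N/10}\binom N\ell\le2^{0.47N},\qquad|\Psi_z-\Pi\Psi_z|\le\frac1{10}\quad\text{for good }z .
\]

\textbf{Counting.} Let $E_z$ be the POVM element of the event that the output string differs from $z$ in at most $N/100$ places. Bounding the size of a Hamming ball, $\sum_zE_z\preceq2^{0.09N}\Id$. For good $z$,
\[
\Tr[E_z\Pi]\ge|E_z^{1/2}\Pi\Psi_z|^2\ge\big(\sqrt{2/3}-1/10\big)^2\ge1/2 .
\]
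Summing over good $z$ gives $2^{N-2}\le2^{0.56N}$, which is false for large $n$. Therefore
\[
T>\frac N{60\mu}=\Omega\Big(\frac{n^{k-1}\sqrt r}\eps\Big)=\Omega\Big(n^{k-1}\min\Big\{\frac1{\eps^2},\frac{\sqrt n}\eps\Big\}\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:number}
The lower bound also holds for Hamiltonians that commute with the number operator $\mathcal N=\sum_jc_j^\dagger c_j$. Let $\mathcal E(X)$ be the average of $e^{i\theta\mathcal N}Xe^{-i\theta\mathcal N}$ over $\theta\in[0,2\pi]$. Then $\mathcal E(H_z)$ is $k$-local, commutes with $\mathcal N$, is linear in $z$, and has operator norm at most $\norm{H_z}_\infty$. Each monomial of $H_z$ is a phase times $\prod_{j\in S}(c_j+c_j^\dagger)$ for a set $S\subseteq[n]$ of size $k$, and $\mathcal E$ keeps the terms with exactly $k/2$ creation operators. The images of these monomials are orthogonal, with squared $2$-norm $2^{-k}\binom k{k/2}$. So the proof applies to $\mathcal E(H_z)$, after changing $\lambda$ and $\eps_0$ by constant factors.
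\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AR} S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
\bibitem{Abbas} A. Abbas, N. Cerrato, F. Escudero Guti\'errez, D. Grinko, F. A. Mele and P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. Preprint, 2025.
\bibitem{AACH} A. Anshu, S. Arunachalam, S. Chen and Y. Hwang. Learning SYK Hamiltonians. arXiv:2610.02178.
\bibitem{AK} E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. Bell Syst. Tech. J. 44, 1965.
\bibitem{ADE} S. Arunachalam, A. Dutt and F. Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. arXiv:2411.00082.
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra and E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.
\bibitem{BL} L. Ben Efraim and F. Lust-Piquard. Poincar\'e type inequalities on the discrete cube and in the CAR algebra. Probab. Theory Related Fields 141, 2008.
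\bibitem{CW} J. Castaneda and N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. arXiv:2308.13020.
\bibitem{CFG} S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter and F. Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.
\bibitem{CZ} A. Christensen and A. Zhao. Learning fermionic linear optics with Heisenberg scaling and physical operations. arXiv:2602.05058.
\bibitem{DOS} A. Dutkiewicz, T. E. O'Brien and T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. Quantum 8, 2024.
\bibitem{EG} F. Escudero Guti\'errez. Simple algorithms to test and learn local Hamiltonians. arXiv:2404.06282.
\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. Phys. Rev. A 60, 1999.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
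\bibitem{Hastings} M. B. Hastings. Limitations and separations in the quantum sum-of-squares, and the quantum knapsack problem. arXiv:2402.14752.
\bibitem{HO} M. B. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. arXiv:2110.10701.
\bibitem{HCP} H.-Y. Huang, S. Chen and J. Preskill. Learning to predict arbitrary quantum processes. PRX Quantum 4, 2023.
\bibitem{MFPT} M. Ma, S. T. Flammia, J. Preskill and Y. Tong. Learning $k$-body Hamiltonians via compressed sensing. arXiv:2410.18928.
\bibitem{MH} A. Mirani and P. Hayden. Learning interacting fermionic Hamiltonians at the Heisenberg limit. arXiv:2403.00069.
\bibitem{MSR} T. M\"obus, D. Stilck Fran\c ca and C. Rouz\'e. Learning local fermionic Lindbladians under parity superselection. arXiv:2610.00448.
\bibitem{NLY} H. Ni, H. Li and L. Ying. Quantum Hamiltonian learning for the Fermi--Hubbard model. arXiv:2312.17390.
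\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ST} M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
\bibitem{Sinha} P. Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
\bibitem{VZ} A. Volberg and H. Zhang. Noncommutative Bohnenblust--Hille inequalities. arXiv:2210.14468.
\bibitem{ZG} T. Zhou and W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.
\end{thebibliography}
\end{document}
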